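# Minimax limits of variable selection via multiple testing in Gaussian regression with any full rank design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a universal factor, how large the non-zero coefficients of a linear model must be for a multiple test with familywise error control to select variables consistently. The errors are Gaussian with known variance, the design is any matrix of full column rank, and performance is measured in the worst case over all supports. Let $w$ be the expected maximum absolute noise in the $z$-statistics. Every consistent procedure with familywise error rate at most $1/2$ needs coefficients of at least a universal constant times $w$ standard errors. The single step max-$T$ procedure is therefore optimal, up to a universal factor, under every correlation structure. If wrong signs count as errors and small coefficients are allowed, it is optimal with the sharp constant as $w\to\infty$: the thresholds are $w$ for finding a given effect and $2w$ for finding all large effects. The false discovery rate (FDR) behaves differently. Any consistent selector can be randomized to control the FDR at the cost of a factor $1+o(1)$ in the signal, and in some designs the resulting procedure is consistent at signal $o(w)$.

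*Keywords:* Familywise error rate; False discovery rate; Majorizing measures; Max-$T$ procedure; Consistent variable selection

## 1. Introduction

The max-$T$ procedure compares each of $p$ test statistics with a quantile of the maximum of their joint null distribution; see Westfall and Young (1993). It controls the familywise error rate (FWER), and it improves on the Bonferroni correction when the statistics are dependent. However, it uses the dependence only to set one threshold. A procedure that examined the whole pattern of the statistics might conceivably need far weaker signals.

We study this question for variable selection in the model

$$
\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2I_n),\qquad I_0=\{j:\beta_j\neq0\}, \tag{1.1}
$$

where $\sigma$ is known and $\boldsymbol X$ is a deterministic $n\times p$ matrix of rank $p$. Nothing else is assumed about the design.

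Bunea et al. (2006) estimated $I_0$ by the set of rejected hypotheses $\beta_j=0$. They showed that the Bonferroni method and the FDR method of Benjamini and Hochberg (1995), in the form given by Benjamini and Yekutieli (2001), are consistent when $p\le\sqrt n/\log n$, under further conditions on the design and the level. Their work raises two questions. For which designs and signal sizes can *any* multiple test be consistent? And does it matter which error rate is controlled?

Existing optimality results restrict the procedure or the dependence. Lehmann et al. (2005) prove maximin properties within the class of monotone rules. Meinshausen et al. (2011) compare the permutation version of max-$T$ with the best single threshold, under block dependence and sparsity. Fromont et al. (2016) introduce a minimax theory of multiple testing and compute rates for independent Gaussian noise. Rosset et al. (2022) compute optimal procedures for a small number of exchangeable hypotheses.

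For selection without error control, sharp thresholds are known for independent statistics (Butucea et al., 2018) and for thresholding rules under weak dependence (Gao and Stoev, 2020). Wainwright (2009) and Gao and Aragam (2025) treat classes of random designs, and Roy et al. (2023) give conditions specific to best subset selection.

Our lower bounds apply to all procedures and to each design separately. Let $w$ be the expected maximum absolute noise in the $z$-statistics, and measure coefficients in standard errors.

1. A procedure with FWER at most $q$ selects $I_0$ with probability at most $q+C(b+1)/w$ for some $\boldsymbol\beta$ whose non-zero coefficients are all at least $b$. The max-$T$ procedure succeeds with probability at least $1-q$ once $b>2w+2\sqrt{2\log(1/q)}$ (Theorem 2.2).
2. Suppose that sign errors are controlled too, and that power is required in the presence of small coefficients. Then max-$T$ is minimax with the exact leading constant as $w\to\infty$ (Theorem 2.5).
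3. FDR control can be added to any consistent selector at an asymptotically negligible cost in signal (Theorem 2.6). In some designs, FDR control permits consistency at signals smaller by an unbounded factor than FWER control does (Theorems 3.1 and 3.3).

The first statement is the main result. It cannot be proved by bounding the difficulty of selection itself, for instance with Fano's inequality, because Theorem 3.1 shows that it is false without the error constraint. We instead hide one null coefficient in a random set of decoys, built from the majorizing measure theorem of Talagrand (1987). The first two statements are worst case statements over all supports. We do not claim that max-$T$ is optimal when $\boldsymbol\beta$ is known to be sparse.

Section 2 describes the procedures and proves the general results. Section 3 compares the two error rates in two designs. The decoy sets are constructed in the Appendix.

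## 2. Consistent selection under error control

### 2.1. The procedures

Let $\widehat{\boldsymbol\beta}$ be the least squares estimate in the full model. Fix units $d_1,\dots,d_p>0$ and put

$$
\theta_j=\beta_j/d_j,\qquad T_j=\widehat\beta_j/d_j,\qquad Z=T-\theta\sim N(0,\Sigma).
$$

The choice $d_j=\mathrm{se}(\widehat\beta_j)$ gives the $z$-statistics, and $d_j=1$ gives the raw coefficients. Every positive definite $\Sigma$ arises from some design. Since $T$ is sufficient, we may regard any procedure as a randomized function of $T$. Define

$$
w=\mathbb E\max_j|Z_j|,\qquad v=\max_j\Sigma_{jj}^{1/2},\qquad
\Theta(b)=\{\theta:\ \theta_j=0\text{ or }|\theta_j|\ge b\text{ for each }j\}.
$$

For the $z$-statistics, $v=1$ and $w\le\sqrt{2\log 2p}$.

A procedure returns a set $\widehat I$ of rejected hypotheses. Let $R=|\widehat I|$, $V=|\widehat I\setminus I_0|$ and $Q=V/\max(R,1)$. The procedure controls the FWER at level $q$ if $\mathbb P_\theta(V\ge1)\le q$ for all $\theta\in\mathbb R^p$. It controls the FDR at level $q$ if $\mathbb E_\theta Q\le q$ for all $\theta\in\mathbb R^p$. Along a sequence of designs, it is *consistent on* $\Theta$ if

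$$
\inf_{\theta\in\Theta}\mathbb P_\theta(\widehat I=I_0)\to1.
$$

All quantities may vary along the sequence.

The max-$T$ procedure at level $q$ is $\widehat I=\{j:|T_j|>c_q\}$, where $\mathbb P(\max_j|Z_j|>c_q)=q$. It controls the FWER and requires only the fit of the full model.

We use the following standard facts (see Boucheron et al., 2013, Chapters 3 and 5). If $F$ is an $L$-Lipschitz function of a standard normal vector, then

$$
\operatorname{Var}F\le L^2,\qquad \mathbb P\{\pm(F-\mathbb EF)\ge tL\}\le e^{-t^2/2}. \tag{2.1}
$$

In particular, $\mathbb E|F-\operatorname{med}F|\le L$. These bounds apply with $L=v$ to maxima of the $Z_j$ or of the $|Z_j|$. Since $\max_j|Z_j|$ is the larger of $\max_jZ_j$ and $\max_j(-Z_j)$, which have the same mean, we obtain

$$
w-v\le\mathbb E\max_jZ_j\le w,\qquad c_q\le w+v\sqrt{2\log(1/q)}. \tag{2.2}
$$

Two normal laws with covariance $\Sigma$, whose means are at Mahalanobis distance $d$, are at total variation distance $2\Phi(d/2)-1\le d/2$. We also use $2\{1-\Phi(t)\}\le e^{-t^2/2}$ for $t\ge0$.

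### 2.2. The familywise error rate

For a prior $\Pi$ on $\theta$, let $\mathbb P_\Pi$ be the marginal law of $T$. The following lemma says that, below signal of order $w$, one cannot even decide whether the model contains a superfluous variable.

**Lemma 2.1.** *There is a universal constant $C$ with the following property. For every positive definite $\Sigma$ and every $b>0$, there are a prior $\Pi_0$ on $\{\theta:\theta_j=0\text{ for some }j\}$ and a prior $\Pi_1$ on $[b,14b]^p$ such that*

$$
\|\mathbb P_{\Pi_0}-\mathbb P_{\Pi_1}\|_{\rm TV}\le C\,\frac{b+v}{w}.
$$

**Proof.** We may assume $(b+v)/w\le c_0$ for a small universal $c_0\le1/16$, since otherwise the claim holds with $C=1/c_0$.

Write $\Sigma=UU^{\rm T}$ with $U$ square, and let $u_1,\dots,u_p$ be the rows of $U$. Let $h,g$ be independent $N(0,I_p)$ vectors, and let $a$ be the median of $\max_j\langle u_j,h\rangle$. By (2.1) and (2.2), $|a-w|\le2v$, so $3w/4\le a\le5w/4$. Define

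$$
D(h)=\max_j\frac{\langle u_j,h\rangle-a}{\|u_j\|},\qquad
h^\circ=h-D(h)\frac{u_{j(h)}}{\|u_{j(h)}\|},
$$

where $j(h)$ is the smallest index attaining the maximum. The function $D$ is 1-Lipschitz and has median zero. Hence

$$
\langle u_{j(h)},h^\circ\rangle=a,\qquad \mathbb E\|h-h^\circ\|\le1. \tag{2.3}
$$

Put

$$
\eta=4b/w,\qquad \rho=\eta/\sqrt{1+\eta^2},\qquad \delta=v/w,\qquad h_\rho=\rho h+\sqrt{1-\rho^2}\,g.
$$

Lemmas A.1 and A.2 provide random non-empty index sets $J_0,J_1$ with these properties:

- $j(h)\in J_0$, and $(h,J_0)$ is independent of $g$.
- $J_1$ is independent of $(h,g)$.
- The laws of $(J_0,h_\rho)$ and $(J_1,h_\rho)$ are within $\delta$ in total variation.
- If $c_0$ is small enough, every value $J$ of $J_1$ satisfies

$$
\mathbb E\max_{j\in J}Z_j\le C_1w\big\{\rho+\sqrt{\delta\log(1/\delta)}\big\}\le w/4. \tag{2.4}
$$

For $x\in\mathbb R^p$ and an index set $J$, define $\theta(x,J)$ by

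$$
\theta_j(x,J)=\eta\big(a-\langle u_j,x\rangle+w\,1\{j\notin J\}\big).
$$

Let $\Pi_0$ be the law of $\theta(h^\circ,J_0)$. By (2.3), coordinate $j(h)$ of this vector is zero.

Next consider the event

$$
\mathcal E=\Big\{\max_{j\in J_1}\langle u_j,h\rangle\le w/2,\quad \max_{j\le p}|\langle u_j,h\rangle|\le5w/4\Big\}.
$$

Condition on $J_1$ and apply (2.1), (2.4) and Chebyshev's inequality. This gives $\mathbb P(\mathcal E^c)\le32\delta^2\le2\delta$. On $\mathcal E$, all coordinates of $\theta(h,J_1)$ lie between $\eta w/4=b$ and $7\eta w/2=14b$. Let $\Pi_1$ be the law of $\theta(h,J_1)$ given $\mathcal E$.

We compare the two marginals in three steps, representing the noise as $-Ug$.

First, given $(h,J_0)$, the means $\theta(h^\circ,J_0)$ and $\theta(h,J_0)$ are at Mahalanobis distance $\eta\|h-h^\circ\|$. By (2.3), $\mathbb P_{\Pi_0}$ is within $\eta/2$ of the law of $\theta(h,J_0)-Ug$.

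Second, $\theta(h,J)-Ug$ is a function of $J$ and $\eta h+g=\sqrt{1+\eta^2}\,h_\rho$. Replacing $J_0$ by $J_1$ therefore changes its law by at most $\delta$.

Third, conditioning on $\mathcal E$, which is independent of $g$, changes the law by at most $2\delta$ and yields $\mathbb P_{\Pi_1}$.

The total is at most $(2b+3v)/w$. □

**Theorem 2.2.** *Consider model (1.1) with any design of full column rank. Let $b>0$ and $0<q<1$, and let $C$ be the constant of Lemma 2.1.*

(a) *Every procedure that controls the FWER at level $q$ satisfies*

$$
\inf_{\theta\in\Theta(b)}\mathbb P_\theta(\widehat I=I_0)\le q+C\,\frac{b+v}{w}.
$$

(b) *If $b>2w+2v\sqrt{2\log(1/q)}$, the max-$T$ procedure at level $q$ satisfies $\mathbb P_\theta(\widehat I=I_0)\ge1-q$ on $\Theta(b)$.*

(c) *Suppose that, along a sequence of designs, some procedure with FWER at most $1/2$ is consistent on $\Theta(b)$. Then $b/v\to\infty$ and $\liminf b/w\ge1/(2C)$. Moreover, the max-$T$ procedure at suitable levels $q\to0$ is consistent on $\Theta(5Cb)$.*

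**Proof.** The event $\widehat I=\{1,\dots,p\}$ entails a false rejection under $\Pi_0$, and it is the event of correct selection under $\Pi_1$. Thus (a) follows from Lemma 2.1.

For (b), (2.2) gives $b>2c_q$. Hence $\widehat I=I_0$ whenever $\max_j|Z_j|\le c_q$.

For (c), choose $j$ with $\Sigma_{jj}=v^2$, let $e_j$ be the $j$th unit vector, and set

$$
\theta_j=0,\qquad \theta_i=2b\ \ (i\ne j),\qquad \theta'=\theta+b\,\Sigma e_j/v^2. \tag{2.5}
$$

Then $\min_i\theta_i'=\theta'_j=b$. The two vectors belong to $\Theta(b)$, have different supports, and are at Mahalanobis distance $b/v$. Consistency of any selector on $\Theta(b)$ therefore forces $b/v\to\infty$.

Part (a) now gives $w\le(2C+o(1))b$. Choose $q\to0$ with $v^2\log(1/q)=o(b^2)$ and apply (b). □

**Remark 2.3.** For $z$-statistics and $p\to\infty$, the Bonferroni method needs $b\ge(1-o(1))\sqrt{2\log p}$. It is thus optimal in order among FWER procedures exactly when $w$ is of order $\sqrt{\log p}$.

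Part (a) remains valid in any larger model, for instance one with unknown $\sigma$ or an unknown error law. It can also be applied to any linearly independent set $S$ of columns, even if $p>n$. It then bounds the worst case probability of correct selection over vectors supported in $S$, with $w$ and $v$ computed in that submodel.

Lemma 2.1 also gives a separation of order $w$ for the intersection–union problem of Berger (1982), once $w/v$ is large. After replacing $\theta$ by $b\mathbf 1-\theta$, it does the same for testing $\max_j\theta_j\le0$ against $\max_j\theta_j\ge b$. For the latter problem, Chernozhukov et al. (2019) give a lower bound with independent coordinates. We record the consequence for estimation.

**Corollary 2.4.** *There is a universal $c>0$ such that, for every positive definite $\Sigma$,*

$$
cw\le\inf_{\widehat\varphi}\ \sup_{\theta\in\mathbb R^p}\mathbb E_\theta\big|\widehat\varphi(T)-\max_j\theta_j\big|\le w.
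$$

**Proof.** The estimate $\max_jT_j$ gives the upper bound. For the lower bound we may estimate $\min_j\theta_j$ instead.

Suppose that two priors, on $\{\min_j\theta_j\le0\}$ and $\{\min_j\theta_j\ge b\}$, have marginals within $1/2$ in total variation. Comparing $\widehat\varphi$ with $b/2$ shows that its maximal risk is at least $b/8$. If $v\le w/(4C)$, Lemma 2.1 provides such priors with $b=w/(4C)$. Otherwise use (2.5) with $b=v$. □

### 2.3. Sharp constants when signs are controlled

A signed procedure returns $\widehat s\in\{-1,0,1\}^p$. It makes a *directional error* if $\widehat s_j\notin\{0,\operatorname{sign}\theta_j\}$ for some $j$, where $\operatorname{sign}0=0$. Its individual power and complete power are

$$
\begin{aligned}
\pi_{\rm ind}(b)&=\inf_j\ \inf_{\theta:\,|\theta_j|\ge b}\mathbb P_\theta(\widehat s_j=\operatorname{sign}\theta_j),\\
\pi_{\rm all}(b)&=\inf_{\theta\in\mathbb R^p}\mathbb P_\theta(\widehat s_j=\operatorname{sign}\theta_j\text{ whenever }|\theta_j|\ge b).
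\end{aligned}
$$

The second is a signed version of the criterion of Fromont et al. (2016). In both definitions, $\theta$ may have small non-zero coordinates.

The max-$T$ procedure attaches the sign of $T_j$ to each rejection. It makes no directional error when $\max_j|Z_j|\le c_q$.

**Theorem 2.5.** *Consider model (1.1) with any design of full column rank, and let $t\ge1$ and $b>0$. If a procedure makes a directional error with probability at most $q$ for every $\theta$, then*

$$
\begin{aligned}
\pi_{\rm ind}(b)&\le q+2e^{-t^2/2}&&\text{if } b\le w-3tv,\\
\pi_{\rm all}(b)&\le q+2e^{-t^2/2}&&\text{if } b\le2w-8w^{1/3}(tv)^{2/3}.
\end{aligned}
$$

*The max-$T$ procedure at level $q$ satisfies*

$$
\begin{aligned}
\pi_{\rm ind}(b)&\ge1-e^{-t^2/2}&&\text{if } b\ge w+v\{t+\sqrt{2\log(1/q)}\},\\
\pi_{\rm all}(b)&\ge1-e^{-t^2/2}&&\text{if } b\ge2w+v\{t+\sqrt{2\log(1/q)}\}.
\end{aligned}
$$

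*Thus, for fixed $q\in(0,1)$ and $w/v\to\infty$, the two minimax thresholds are $(1+o(1))w$ and $(2+o(1))w$, and max-$T$ attains both.*

**Proof.** The statements about max-$T$ follow from (2.1) and (2.2).

For the lower bounds, let $A,B$ be independent copies of $Z$, and let $j$ maximize $B_j$. Since $A$ is independent of $j$, (2.1) and (2.2) give

$$
\mathbb P(|A_j|>tv)\le e^{-t^2/2},\qquad \mathbb P(B_j<w-2tv)\le e^{-t^2/2}. \tag{2.6}
$$

In each case we write a single observation in two ways as a random mean plus independent $N(0,\Sigma)$ noise.

Apply the procedure to $T=A+B-tv\mathbf 1$. First regard $A-tv\mathbf 1$ as the mean. Its $j$th coordinate is non-positive unless $A_j>tv$, so

$$
\mathbb P(\widehat s_j=1)\le q+e^{-t^2/2}.
$$

Next regard $B-tv\mathbf 1$ as the mean. The index $j$ is now a function of the mean, whose $j$th coordinate is at least $b$ unless $B_j<w-2tv$. Hence

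$$
\mathbb P(\widehat s_j=1)\ge\pi_{\rm ind}(b)-e^{-t^2/2}.
$$

This proves the first bound.

For the second, put $\gamma=(tv/w)^{1/3}$. The hypothesis reads $0<b\le2w(1-4\gamma^2)$, so $\gamma<1/2$. With $\kappa=\sqrt{1-\gamma^2}$, define

$$
\theta^\pm=\frac b2\mathbf 1+\frac{\kappa^2}{\gamma}A\pm\kappa B,\qquad Z^\pm=\gamma A\mp\kappa B.
$$

For either sign, $Z^\pm$ is $N(0,\Sigma)$ and is uncorrelated with $\theta^\pm$, hence independent of it. Moreover,

$$
\theta^++Z^+=\theta^-+Z^-=\frac b2\mathbf 1+\frac A\gamma .
$$

Outside the two events in (2.6),

$$
\kappa B_j-\frac{\kappa^2}{\gamma}|A_j|\ge(1-\gamma^2)(w-2tv)-\frac{tv}{\gamma}\ge w(1-4\gamma^2)\ge\frac b2 .
$$

Then $\theta_j^+\ge b$ and $\theta_j^-\le0$. An output that finds all large coordinates of $\theta^+$ therefore makes a directional error for $\theta^-$. Taking probabilities completes the proof. □

### 2.4. The false discovery rate

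Control of the FDR carries no cost of order $w$. Our procedure selects a model and then validates it, as in Wasserman and Roeder (2009). The two stages are made independent by adding and subtracting Gaussian noise, as in Rasines and Young (2023). The validation step accepts or discards the selected set as a whole, by a partial conjunction test in the sense of Benjamini and Heller (2008).

**Theorem 2.6.** *Consider model (1.1) with any design of full column rank. Let $b>0$, let $\Theta$ be any subset of $\Theta(b)$, and let $\widetilde I$ be a selector with $\mathbb P_\theta(\widetilde I\ne I_0)\le\alpha$ on $\Theta$. For $0<q<1$, put*

$$
\lambda=\Big\{1+\frac{18v^2\log(2/q)}{b^2}\Big\}^{1/2}.
$$

*There is a randomized procedure $\widehat I$ that controls the FDR at level $q$ on all of $\mathbb R^p$ and satisfies $\mathbb P_\theta(\widehat I\ne I_0)\le\alpha+q$ for all $\theta\in\lambda\Theta$.*

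*In particular, if some selector is consistent on $\Theta(b)$, then a procedure whose FDR tends to zero is consistent on $\Theta((1+o(1))b)$.*

**Proof.** Let $z=\sqrt{2\log(2/q)}$ and $\gamma=3vz/b$, so that $\lambda^2=1+\gamma^2$. Draw $Z'\sim N(0,\Sigma)$ independently of the data, and form

$$
T'=(T+\gamma Z')/\lambda,\qquad T''=T-Z'/\gamma .
$$

These vectors are independent, and $T'\sim N(\theta/\lambda,\Sigma)$. Each $T_j''$ has mean $\theta_j$ and standard deviation at most $\lambda v/\gamma=\lambda b/(3z)$.

Let $S=\widetilde I(T')$, and call $j\in S$ *weak* if $|T''_j|\le\lambda b/3$. Return $\widehat I=S$ if at most $q|S|/2$ indices are weak, and $\widehat I=\emptyset$ otherwise.

Fix any $\theta$ and condition on $S$. If $|S\setminus I_0|\le q|S|$, then $Q\le q$. Otherwise, $S$ is returned only if more than half of the indices in $S\setminus I_0$ are not weak. Each of them has probability at most $e^{-z^2/2}=q/2$ of not being weak. By Markov's inequality, $S$ is returned with probability at most $q$. In both cases $\mathbb E(Q\mid S)\le q$.

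Now let $\theta\in\lambda\Theta$. Then $S=I_0$ with probability at least $1-\alpha$. Given this event, each $j\in S$ is weak with probability at most $e^{-2z^2}=(q/2)^4$. By Markov's inequality, $S$ is discarded with probability at most $(q/2)^3\le q$.

For the last assertion, $b/v\to\infty$ by the argument following (2.5). We can therefore choose $q\to0$ so slowly that $\lambda\to1$. □

## 3. A comparison of the two error rates

We now exhibit designs in which consistency is compatible with FDR control but not with FWER control. The first is a branching random walk with decreasing variances, a standard example in which Sudakov's minoration is not sharp. In both designs all $Z_j$ have the same variance, so $T$ is a multiple of the vector of $z$-statistics.

**Theorem 3.1.** *There is a sequence of full rank designs with $p\to\infty$, and of signal levels*

$$
b=O\Big(w\,\frac{\log\log\log p}{\log\log p}\Big),
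$$

*for which the following hold. A procedure whose FDR tends to zero is consistent on $\Theta(b)$. Every procedure with FWER at most $q$ has $\inf_{\theta\in\Theta(b)}\mathbb P_\theta(\widehat I=I_0)\le q+o(1)$.*

**Proof.** For $K\ge2$, take a tree of depth $K$ in which each vertex at depth $k-1$ has $2^{K^{2k}}$ children. The variables are its leaves. There are at most $\exp(K^{2k})$ vertices at depth $k$, and $\log\log p\sim2K\log K$ as $K\to\infty$.

Attach to each vertex $x$ at depth $k\ge1$ an independent $\xi_x\sim N(0,K^{-2k}/16)$. Writing $j|k$ for the ancestor of leaf $j$ at depth $k$, put

$$
Z_j=\sum_{k=1}^K\xi_{j|k}.
$$

The covariance is positive definite and $v\le1/K$. Descending from the root through the child with the largest $\xi_x$ at each step shows that $w\ge cK$ for a universal $c>0$.

Take $b=11$. The FWER assertion follows from Theorem 2.2(a). By Theorem 2.6, it remains to construct a selector that is consistent on $\Theta(10)$.

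*The selector.* Work upwards from the leaves, starting with $L_j=\{j\}$. At an internal vertex $x$, let $P_x$ be the union of the lists $L_y$ of its children.

If $x$ is not the root, link $i,j\in P_x$ when $|T_i-T_j|\le5$. Represent each connected component by its smallest index, and let $L_x$ be the set of these representatives.

At the root, declare $j\in P_x$ null if $|T_j|\le2$, and non-null otherwise. Every other leaf inherits the decision through its chain of representatives.

*The noise of the representatives.* Fix $\theta\in\Theta(10)$ and put $T_j^{(k)}=\theta_j+\sum_{l>k}\xi_{j|l}$. Let $\mathcal E_1$ be the event that $|\xi_x|\le1$ for all $x$. Then

$$
\mathbb P(\mathcal E_1^c)\le\sum_{k\ge1}\exp(-7K^{2k})\to0.
$$

Let $x$ have depth $k$, with $1\le k<K$. The construction below $x$ uses only differences of the $T_j$. Hence $L_x$ depends only on the noise at depths greater than $k$, and $P_x$ only on the noise at depths greater than $k+1$.

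Define $L_x^*$ in the same way as $L_x$, but linking $i,j\in P_x$ when $|T_i^{(k+1)}-T_j^{(k+1)}|\le3$. On $\mathcal E_1$, each such link is also a link of the selector, so $L_x\subseteq L_x^*$.

The values $T_j^{(k+1)}$, $j\in L_x^*$, are more than 3 apart. Thus

$$
G_x=\{j\in L_x^*:|T_j^{(k+1)}|\le3K+5\}
$$

has at most $2K+5$ elements. This set is independent of the noise at depth $k+1$.

Let $\mathcal E_2$ be the event that $|\xi_{j|k+1}|\le1/K$ for all such $x$ and all $j\in G_x$. Conditioning on the deeper noise and using a union bound gives

$$
\mathbb P(\mathcal E_2^c)\le(2K+5)\sum_{k\ge1}\exp(-7K^{2k})\to0.
$$

*Correctness on $\mathcal E_1\cap\mathcal E_2$.* Let $x$ be an internal vertex at depth $k\ge0$, and let $j\in P_x$ satisfy $|\theta_j|\le2K+5$. Then $j\in G_{j|l}$ for $k<l<K$. Therefore

$$
|T_j^{(k)}-\theta_j|\le1+K\cdot\frac1K=2. \tag{3.1}
$$

Suppose that $i,j\in P_x$ with $\theta_i=0$ and $\theta_j\ne0$. If $|\theta_j|\le2K+5$, then (3.1) gives $|T_i-T_j|\ge6$. Otherwise $|T_i-T_j|>5$, because $|Z_i|,|Z_j|\le K$. No component therefore contains both a null and a non-null index.

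At the root, the same bounds give $|T_j|\le2$ for null indices and $|T_j|>2$ for the others. All decisions are correct, and the probability bounds do not depend on $\theta$. □

**Remark 3.2.** Unlike the thresholds in Theorem 2.5, the threshold for consistency with FWER control is not a fixed multiple of $w$. For $z$-statistics in orthogonal designs, every selector needs $b\ge(2-o(1))w$ (Butucea et al., 2018).

In the design above, $(1+o(1))w$ suffices. Form $T',T''$ as in the proof of Theorem 2.6, with $\gamma=\sqrt K$ and $\lambda=\sqrt{1+K}$. Select $S$ from $T'$, and return it only if $|T_j''|>1$ for all $j\in S$. If $S$ contains a null index, it is returned with probability $o(1)$, so the FWER tends to zero. By (2.1), the procedure is consistent on $\Theta(b)$ for

$$
b=\max\{10\lambda,\ 1+(\lambda/\gamma)(w+1)\}=(1+o(1))w.
$$

For sparse vectors, the gap between the two error rates can approach the full Bonferroni factor.

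**Theorem 3.3.** *For each integer $s\ge2$ there is a full rank design with $p=s(2s+1)$ and $v=1$ for which the following hold as $s\to\infty$. Let $\Theta_s(b)$ consist of the vectors in $\Theta(b)$ with at most $s$ non-zero coordinates.*

(a) *If $b\to\infty$, however slowly, a procedure whose FDR tends to zero is consistent on $\Theta_s(b)$.*

(b) *If $b=o(\sqrt{\log p})$, every procedure with FWER at most $q$ on $\mathbb R^p$ has $\inf_{\theta\in\Theta_s(b)}\mathbb P_\theta(\widehat I=I_0)\le q+o(1)$.*

**Proof.** Divide the indices into $s$ groups of size $2s+1$. For $j$ in group $k$, let

$$
Z_j=\sqrt{1-p^{-2}}\,\xi_k+p^{-1}\xi_j',
$$

where all $\xi_k,\xi_j'$ are independent standard normal variables.

Select $j$ if $T_j$ differs from the median of its group by more than $1/2$. On $\Theta_s(1)$, the null indices form a majority of each group. This selector is therefore correct whenever $\max_j|\xi_j'|\le p/8$, an event whose probability tends to one. Theorem 2.6, applied to $\Theta_s(1)$ with level $2\exp\{-(b^2-1)/18\}$, gives $\lambda=b$ and proves (a).

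For (b), let $\theta^*$ equal $b$ at the first index of each group and zero elsewhere. Obtain $\theta^k$ by subtracting $b$ from every coordinate in group $k$. Under each $\theta^k$, selecting the support of $\theta^*$ entails a false rejection.

Under $\theta^*$, the likelihood ratios $d\mathbb P_{\theta^k}/d\mathbb P_{\theta^*}$ are independent, with mean one and second moment at most $e^{2b^2}$. Hence

$$
\Big\|\frac1s\sum_{k=1}^s\mathbb P_{\theta^k}-\mathbb P_{\theta^*}\Big\|_{\rm TV}\le\frac{e^{b^2}}{2\sqrt s}\to0,
$$

which proves (b). □

## Appendix A.

We use two published results.

**Majorizing measure theorem** (Talagrand, 1987; in this form, Talagrand, 2014, Theorem 2.4.1). There is a universal constant $L$ with the following property. For any centered Gaussian vector $Z$, there are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\{1,\dots,p\}$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that

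$$
\max_j\sum_{k\ge0}2^{k/2}\Delta(A_k(j))\le L\,\mathbb E\max_jZ_j\le Lw. \tag{A.1}
$$

Here $A_k(j)$ is the cell of $\mathcal A_k$ containing $j$, and $\Delta$ is the diameter for the distance $\{\mathbb E(Z_i-Z_j)^2\}^{1/2}$. Fix $K\ge1$ with $2^{2^K}\ge p$. We may take $\mathcal A_k$ to consist of singletons for $k\ge K$.

**Gaussian hypercontractivity** (Nelson, 1973). Let $h,g$ be independent standard normal vectors, let $0<\rho<1$, and put $h_\rho=\rho h+\sqrt{1-\rho^2}\,g$. For every bounded measurable $F$,

$$
\big\|\mathbb E\{F(h)\mid h_\rho\}\big\|_2\le\|F(h)\|_{1+\rho^2}. \tag{A.2}
$$

Fix $\rho,\delta\in(0,1/2]$ and define

$$
\ell_k=k+\big\lceil2\rho^22^k+2\log_2(1/\delta)\big\rceil,\qquad N_k=2^{\ell_k}\quad(1\le k\le K),\qquad N_0=1.
$$

Call a non-empty index set *thin* if it meets at most $N_k$ cells of $\mathcal A_k$ for each $k\le K$. The first lemma shows that thin sets carry little noise. The second shows that a random thin set can conceal an index chosen as a function of $h$ from an observer of $h_\rho$.

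**Lemma A.1.** *There is a universal $C_1$ such that every thin set $J$ satisfies*

$$
\mathbb E\max_{j\in J}Z_j\le C_1\big\{\rho w+\sqrt{vw\log(1/\delta)}\big\}.
$$

**Proof.** Choose a representative in each cell, and let $r_k(j)$ be that of $A_k(j)$. Then $r_0$ is constant, $r_K(j)=j$, and

$$
Z_j-Z_{r_0}=\sum_{k=1}^K\big(Z_{r_k(j)}-Z_{r_{k-1}(j)}\big).
$$

The $k$th increment has standard deviation at most $\Delta(A_{k-1}(j))$. It depends on $j$ only through $A_k(j)$, so there are at most $N_k$ such increments as $j$ ranges over $J$. Put

$$
\Gamma=\max_j\sum_{k=1}^K\sqrt{\ell_k}\,\Delta(A_{k-1}(j)).
$$

For $t\ge2$, a union bound and $\ell_k\ge k$ give

$$
\mathbb P\Big\{\max_{j\in J}(Z_j-Z_{r_0})>t\Gamma\Big\}\le\sum_{k=1}^K2^{\ell_k}e^{-t^2\ell_k/2}\le\sum_{k\ge1}e^{-t^2k/4}\le2e^{-t^2/4}.
$$

Since $\mathbb EZ_{r_0}=0$, integration yields $\mathbb E\max_{j\in J}Z_j\le3\Gamma$.

To bound $\Gamma$, note that

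$$
\sqrt{\ell_k}\le2\rho\,2^{(k-1)/2}+2\sqrt{k\log_2(1/\delta)}.
$$

By (A.1), the first term contributes at most $2L\rho w$. For the second, use

$$
\Delta(A_{k-1}(j))\le\min\{2v,\ Lw\,2^{-(k-1)/2}\}\le\sqrt{2Lvw}\;2^{-(k-1)/4}
$$

and the convergence of $\sum_k\sqrt k\,2^{-k/4}$. □

The next construction is a form of soft covering by a superposition code; see Wyner (1975) and Cuff (2013). The second moment calculation is of the kind used for a planted path in a tree by Arias-Castro et al. (2008). The use of hypercontractivity to measure loss of information goes back to Ahlswede and Gács (1976).

**Lemma A.2.** *Let $h,g,h_\rho$ be as in (A.2), and let $j(h)$ be any measurable function with values in $\{1,\dots,p\}$. On an extension of the probability space there are random thin sets $J_0,J_1$ such that:*

(i) *$j(h)\in J_0$, and $(h,J_0)$ is independent of $g$;*

(ii) *$J_1$ is independent of $(h,g)$;*

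(iii) *the laws of $(J_0,h_\rho)$ and $(J_1,h_\rho)$ are within $\delta$ in total variation.*

**Proof.** Put $\mu(A)=\mathbb P\{j(h)\in A\}$, and disregard cells with $\mu(A)=0$. Define

$$
f_A(y)=\frac{\mathbb P\{j(h)\in A\mid h_\rho=y\}}{\mu(A)}.
$$

This is the density of $h_\rho$ given $j(h)\in A$, relative to the standard normal law. For $A\in\mathcal A_{k-1}$,

$$
f_A=\sum_{B\in\mathcal A_k,\ B\subseteq A}\frac{\mu(B)}{\mu(A)}f_B. \tag{A.3}
$$

Applying (A.2) to $1\{j(h)\in A\}/\mu(A)$ gives

$$
\|f_A\|_2^2\le\mu(A)^{-2\rho^2/(1+\rho^2)}\le\mu(A)^{-2\rho^2}.
$$

By concavity of $x\mapsto x^{1-2\rho^2}$,

$$
\sum_{A\in\mathcal A_k}\mu(A)\|f_A\|_2^2\le\sum_{A\in\mathcal A_k}\mu(A)^{1-2\rho^2}\le|\mathcal A_k|^{2\rho^2}\le2^{2\rho^22^k}. \tag{A.4}
$$

*The two sets.* Take a rooted tree of depth $K$ in which each vertex at depth $k-1$ has $N_k/N_{k-1}$ children. These ratios are integers. Label the root by $\{1,\dots,p\}$. Given the label $A$ of a vertex at depth $k-1$, label its children independently, choosing a cell $B\in\mathcal A_k$ with $B\subseteq A$ with probability $\mu(B)/\mu(A)$.

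Carry out this labelling independently of $(h,g)$. The leaves are labelled by singletons, and we let $J_1$ be their union.

For a second labelling, choose a leaf $\omega$ uniformly and independently of $(h,g)$. Label the path to $\omega$ by $A_1(j(h)),\dots,A_K(j(h))$. Label all other vertices by the preceding rule, using independent randomness. Let $J_0$ be the union of the leaf labels.

Both sets are thin, because the tree has $N_k$ vertices at depth $k$. Properties (i) and (ii) hold by construction.

*Their laws.* Let $\mathbb Q_1$ and $\mathbb Q_0$ be the joint laws of the labelled tree and $h_\rho$ in the first and second constructions, respectively. The leaf $\omega$ is not recorded.

The sequence $A_k(j(h))$ is a Markov chain with transition probabilities $\mu(B)/\mu(A)$. Given $\omega$, the second labelled tree therefore has the same law as the first. Given also the labels, $h_\rho$ has density $f_{A(\omega)}$, where $A(\omega)$ is the label of $\omega$. It follows that

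$$
\Lambda:=\frac{d\mathbb Q_0}{d\mathbb Q_1}=\frac1{N_K}\sum_{\omega}f_{A(\omega)}(h_\rho).
$$

Consider two leaves $\omega,\omega'$ whose last common ancestor has depth $k$. Under $\mathbb Q_1$, their labels are conditionally independent given $h_\rho$ and the label of that ancestor. By (A.3),

$$
\mathbb E_{\mathbb Q_1}\big\{f_{A(\omega)}(h_\rho)f_{A(\omega')}(h_\rho)\big\}=\sum_{A\in\mathcal A_k}\mu(A)\|f_A\|_2^2.
$$

For $k=0$, this equals one. For $k\ge1$, such pairs make up a fraction at most $1/N_k$ of all ordered pairs of leaves. Hence (A.4) and the definition of $N_k$ give

$$
\mathbb E_{\mathbb Q_1}\Lambda^2\le1+\sum_{k=1}^K\frac{2^{2\rho^22^k}}{N_k}\le1+\delta^2\sum_{k=1}^K2^{-k}\le1+\delta^2.
$$

Thus $\|\mathbb Q_0-\mathbb Q_1\|_{\rm TV}=\tfrac12\mathbb E_{\mathbb Q_1}|\Lambda-1|\le\delta/2$. The two sets are the same function of their labelled trees, so (iii) follows. □
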